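# The Range of Nearest-Neighbor Estimators for Graph Divergence Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph divergence measure of Rahimzamani, Asnani, Viswanath and Kannan includes mutual information, conditional mutual information and total correlation. Their estimator counts neighbors with a different radius at each sample, so it need not obey the laws of entropy. We ask which values it can take on an arbitrary data set of $N$ points with $k$ neighbors.

We show that the estimates for all graphs agree, to within $O(\log\log(N/k))$, with the graph divergences of one discrete distribution. Every linear information inequality therefore holds up to this error, whose order is optimal. The smallest possible estimate of conditional mutual information is $-\log\log(N/k)+O(1)$, and the estimate for a graph is bounded below exactly when the graph has no unshielded non-collider. The largest estimate is $(\gamma(\mathcal G)+o(1))\log(N/k)$. The constant $\gamma(\mathcal G)$ has a closed form for perfect skeletons, but its exact value is undecidable already with two parents per node.

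## 1 Introduction

Nearest-neighbor estimates of information are usually interpreted as if they were the information measures of some distribution. This relies on three properties.

1. **Sign.** Independence tests compare the estimate with zero. Rahimzamani et al. [1] motivate their estimator partly by the strongly negative values that other methods return on data without a density.
2. **Compatibility.** Structure learning compares the estimates for several graphs, which presumes that they could all be true together.
3. **Size.** Ranking strong dependencies requires an estimator able to report large values.

None of these follows from a consistency theorem, which concerns a fixed distribution and an unlimited sample. We study them by asking for the *range* of the estimator: the set of its outputs over all data sets of a given size. Atoms, ties and low-dimensional supports are all allowed.

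Our contributions are as follows.

1. **Joint range** (Theorems 1 and 2). The neighbor counts of any data set are close to an entropy vector. After normalization, their range converges to the closed entropy cone, truncated at joint entropy one.
2. **Smallest value** (Theorems 3 and 4). We find its order for every graph, and its value up to an additive constant for conditional mutual information. The worst case occurs for i.i.d. samples with true divergence zero.
3. **Largest value** (Theorems 2 and 5). We identify its leading constant for every graph and show that no algorithm determines this constant exactly.

## 2 Graph Divergence Measure

Let $V=\{1,\dots,d\}$, and let $\mathcal G$ be a directed acyclic graph (DAG) on $V$ with parent sets $\mathrm{pa}(l)$. The measure $\mathbb{GDM}(X,\mathcal G)$ of [1] is the Kullback–Leibler divergence of $\mathbb P_X$ from $\prod_l\mathbb P_{X_l|X_{\mathrm{pa}(l)}}$. Logarithms are natural unless a base is shown.

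For a set function $h$, write $h(A|B)=h(A\cup B)-h(B)$ and
$$D_{\mathcal G}(h)=\sum_{l\in V}h(l\,|\,\mathrm{pa}(l))-h(V).$$
If $W$ is finite-valued and $h(S)=H(W_S)$, then $D_{\mathcal G}(h)=\mathbb{GDM}(W,\mathcal G)\ge0$. Limits of such entropy vectors are called *almost entropic*. They form a closed convex cone [9]. Let $K_d$ be the compact set of almost entropic $h$ with $h(V)\le1$, and put
$$\gamma(\mathcal G)=\max_{h\in K_d}D_{\mathcal G}(h).$$
This is the least constant for which $\mathbb{GDM}(W,\mathcal G)\le\gamma(\mathcal G)H(W)$ always holds.

Let $\alpha$ be the independence number of the skeleton of $\mathcal G$, and let $\theta$ be the least number of cliques that partition it. The following is the analogue of a standard bound in index coding [15].

**Proposition 2.1.** $\alpha-1\le\gamma(\mathcal G)\le\theta-1$.

*Proof.* For the lower bound, put one common variable on a largest independent set and constants elsewhere. For the upper bound, order a clique $C$ topologically. Each node has the earlier ones among its parents, so $\sum_{l\in C}h(l|\mathrm{pa}(l))\le h(C)\le h(V)$. Sum over a partition into cliques. ∎

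### 2.1 Special cases

The two bounds agree when the skeleton is a perfect graph.

**Mutual information and conditional mutual information (CMI):** $\gamma=1$.

**Total correlation:** $\gamma=d-1$.

**Markov chain on $d$ nodes:** $\gamma=\lceil d/2\rceil-1$.

## 3 Estimators

### 3.1 Prior Art

The use of one radius in all subspaces is due to Kraskov, Stögbauer and Grassberger [2]. It was extended to CMI in [3], to discrete-continuous mixtures in [4], and to graphs in [1]. The analyses in [1, 4–7] are asymptotic and make assumptions on the distribution. Mesner and Shalizi [5] deal with negative estimates by truncating at zero.

The closest earlier result is that of Gao, Ver Steeg and Galstyan [8], who bound the estimate of total correlation above by $(d-1)\log N+O(1)$. They use the fact that every count lies between $k$ and $N$. The same fact bounds the CMI estimate below by $-\log(N/k)-O(1)$, and we know of no better published bound valid for all data. The largest *true* divergence from a model on a fixed alphabet is studied in [16, 17].

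Theorem 1 is an analogue of the theorem that Kolmogorov complexity obeys the linear entropy inequalities up to logarithmic terms [11]. Our proofs borrow the device of sorting points by the orders of magnitude of their counts (cf. [12]), the type-class construction of [13], and the cone arguments of Besicovitch and Stone [14]. Theorem 5 is a reduction from Yashfe's theorem [18], which follows earlier undecidability results such as [21].

### 3.2 The Estimator and Its Profile

Take any $x^{(1)},\dots,x^{(N)}\in\mathbb R^d$ and $1\le k<N$, and set
$$n=N/k.$$
Let $\rho_i$ be the $\ell_\infty$ distance from $x^{(i)}$ to its $k$th nearest neighbor. For $S\subseteq V$, define
$$m_S(i)=\#\{j:\ |x^{(j)}_l-x^{(i)}_l|\le\rho_i\text{ for all }l\in S\},\qquad 
\widehat H(S)=\frac1N\sum_{i=1}^N\log\frac N{m_S(i)}.$$
The count includes $j=i$, so $m_\emptyset(i)=N$ and $m_S(i)\ge k+1$. We call $\widehat H$ the *profile* of the data.

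Algorithm 1 of [1] returns
$$\widehat{\mathbb{GDM}}(\mathcal G)=D_{\mathcal G}(\widehat H)+\frac1N\sum_i\big[\psi(m_V(i)-1)-\log m_V(i)\big],$$
where $\psi$ is the digamma function. Since $\log t-1/t\le\psi(t)\le\log t$,
$$D_{\mathcal G}(\widehat H)-2/k\ \le\ \widehat{\mathbb{GDM}}(\mathcal G)\ \le\ D_{\mathcal G}(\widehat H).\tag{1}$$
The proofs in [1] use $\psi(k)$ in place of $\psi(m_V(i)-1)$ whenever $\rho_i>0$. That convention changes the estimate by only $O_d(1)$, as shown in Appendix B.1.

## 4 Range of the Estimator

Throughout, $d$ is fixed and asymptotic statements refer to $n\to\infty$. They are uniform in $k$ unless a condition on $k$ is stated. Put
$$\Delta=d\log\big(11(1+\log_2n)\big).$$

**Theorem 1.** For every data set there is a finite-valued random vector $W=(W_1,\dots,W_d)$ such that
$$H(W_S)-\Delta\ \le\ \widehat H(S)\ \le\ H(W_S)+1\qquad\text{for all }S\subseteq V.$$
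Consequently, for all DAGs $\mathcal G$ simultaneously,
$$\big|\widehat{\mathbb{GDM}}(\mathcal G)-\mathbb{GDM}(W,\mathcal G)\big|\le d(\Delta+1)+2.$$

**Theorem 2.** The set of vectors $\widehat H/\log n$, over all data sets of size $N$, converges to $K_d$ in Hausdorff distance. The largest value of $\widehat{\mathbb{GDM}}(\mathcal G)$ is $(\gamma(\mathcal G)+o(1))\log n$, and it is at most $\gamma(\mathcal G)\log n+O_d(\log\log n)$.

Thus a homogeneous linear inequality holds for all profiles up to $o(\log n)$ if and only if it holds for entropy. In that case its error is $O(\log\log n)$. Also, when $\gamma(\mathcal G)>0$, an output as large as $v$ requires $N\ge k\exp(v/\gamma(\mathcal G)-O(\log v))$ samples.

An *unshielded non-collider* is a configuration $a\to c\to b$ or $a\leftarrow c\to b$ with $a$ and $b$ nonadjacent. Let $F_{\mathcal G}(N,k)$ be the smallest value of $\widehat{\mathbb{GDM}}(\mathcal G)$ over all data sets.

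**Theorem 3.**

(a) If $\mathcal G$ has no unshielded non-collider, then $F_{\mathcal G}\ge-(d-1)(1+d\log2)-2/k$.

(b) If it has one, then $-d^2\log\log n-O_d(1)\le F_{\mathcal G}\le-\log\log n+O(1)$.

(c) For the three-node CMI graph, $F_{\mathcal G}\ge-\log\big(54(1+\log n)\big)-2/k$. Hence
$$F_{\mathcal G}=-\log\log n+O(1).$$

Part (b) shows that the order of the error in Theorem 1 is optimal for every $d\ge3$. The negative values also occur for random samples.

**Theorem 4.** Let $\mathcal G$ have an unshielded non-collider, and let $k=k_N$ satisfy $k/\log N\to\infty$ and $N/k\to\infty$.

(a) There are distributions $\mathbb P_N$ with graph divergence zero such that, for $N$ i.i.d. samples, $\widehat{\mathbb{GDM}}(\mathcal G)\le-\log\log n+O(1)$ with probability tending to one.

(b) There is a single atomless distribution with graph divergence zero for which $\widehat{\mathbb{GDM}}(\mathcal G)\to-\infty$ in probability along a subsequence.

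Taking $k=\lfloor N^{1/3}\rfloor$ in (b) shows that the consistency theorem of [1] needs further hypotheses for these graphs. The proof of Lemma 3 there conditions on a cube around the parents, whereas the definition conditions on their exact value. We use none of the theorems of [1].

With at most one parent per node, the skeleton is a forest and $\gamma=\alpha-1$. Two parents are enough for undecidability.

**Theorem 5.** No algorithm decides whether $\gamma(\mathcal G)=t$, given an integer $t$ and a DAG $\mathcal G$ with at most two parents per node.

To prove Theorem 1, we label each sample by the dyadic sizes of its $d$ marginal counts and quantize each coordinate at the matching quantile spacing. An individual cube may hold far fewer points than its quantization cell, but the points of a cell can be ordered so that each cube contains all earlier points. This controls the average logarithm. Theorem 2 then follows using type classes. Theorems 3 and 4 combine covering arguments with Example 1 below. Complete proofs are in the appendices.

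## 5 Examples

**Example 1: A different scale for each point.** For $u\in\{0,1\}^L$ and $J\in\{1,\dots,L\}$, put $r_J=16^{-J}/4$. The *cloud* $(u,J)$ consists of points $(x,y,z)$ of the form
$$
\begin{aligned}
x&=\sum_{j=1}^L\big(u_j\oplus\mathbf 1_{\{j=J\}}\big)16^{-j},\\
y&=\sum_{j=1}^Lu_j2^j+\xi r_J,\qquad \tfrac12\le|\xi|\le1,\\
z&=\sum_{j=1}^Lu_j16^{-j-1}+\frac JL16^{-L-2}.
\end{aligned}\tag{2}
$$
The sign of $\xi$ divides each cloud into two *half-clouds*. Since $z$ determines $x$, every distribution on these points has $I(X;Y|Z)=0$.

With suitable cloud sizes, a point of cloud $(u,J)$ has radius about $r_J$. At that radius the estimator sees the flipped digit of $x$, but does not see $u_J$ in $z$. This digit disagrees with $y$, although for most comparable samples it agrees. Almost every point therefore looks like a rare exception at its own scale. Appendix B.4 shows that the CMI estimate is at most $-\log L+O(1)$.

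**Example 2: A non-Shannon inequality.** For any data in $\mathbb R^4$, form estimates $\widehat I$ from the profile. Theorem 1 and the Zhang–Yeung inequality [10] give
$$2\widehat I(3;4)\le\widehat I(1;2)+\widehat I(1;3,4)+3\widehat I(3;4|1)+\widehat I(3;4|2)+O(\log\log n).$$

**Example 3: The norm matters.** Use Euclidean balls in place of cubes, as in the variant of [6], and take $x^{(i)}=(4^i,4^i)$. Every joint ball contains exactly $k+1$ points. For $i>k$ its radius is $\sqrt2(4^i-4^{i-k})>4^i$, so both marginal counts are at least $i$. They are also at least $i$ when $i\le k$.

Apart from a constant volume correction, the mutual information estimate is at most
$$\log(N(k+1))-\tfrac2N\log N!=-\log n+O(1).$$
With cubes it is bounded below, by Theorem 3(a). A larger base than $4$ gives the same failure for any $\ell_p$ norm with $p<\infty$.

## 6 Discussion and Future Work

The estimator of [1] obeys all linear laws of entropy on every data set, up to a doubly logarithmic error that cannot be removed. The profile bounds of Theorem 1 use only that each cube contains at least $k$ samples. They therefore also cover the open cubes of [2, 3] when there are no distance ties. Vector-valued nodes are covered by treating their coordinates separately.

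Two questions remain open. We have not determined the coefficient of $\log\log n$ in Theorem 3(b) for general graphs. Also, Theorem 5 concerns the exact value of $\gamma(\mathcal G)$ and does not settle whether it can be approximated to arbitrary precision.

## A Joint Range

### A.1 Proof of Theorem 1

Call $k,2k,4k,\dots$, up to $N$, the *levels*. There are at most $\Lambda=1+\log_2n$ of them.

Fix a coordinate $l$ and a level $s$. Sort the $N$ values of that coordinate with multiplicity. Let $p_1<p_2<\cdots$ be the distinct values found at ranks $s,2s,\dots$, and call them *markers*. For $x\in\mathbb R$ with nearest marker $p_a$ (the left one in a tie), put
$$q_{l,s}(x)=\begin{cases}2a,&x\ge p_a,\\2a-1,&x<p_a.\end{cases}$$

**Lemma 6.** Suppose $s\le m_{\{l\}}(i)<2s$. The marker nearest to $x_l^{(i)}$ is within distance $\rho_i$ of it. Moreover, $|x-x_l^{(i)}|\le\rho_i$ implies $|q_{l,s}(x)-q_{l,s}(x_l^{(i)})|\le5$.

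*Proof.* The samples in the interval of radius $\rho_i$ around $x_l^{(i)}$ occupy $m_{\{l\}}(i)$ consecutive ranks. The interval therefore contains one or two markers, including the one nearest its center. The marker nearest to any of its points is one of these or the next marker on either side. Its index thus differs by at most two from that of the center's marker. ∎

Let $T_l(i)$ be the level with $T_l(i)\le m_{\{l\}}(i)<2T_l(i)$. The label $T(i)=(T_1(i),\dots,T_d(i))$ takes at most $\Lambda^d$ values. On $\{1,\dots,N\}$ with the uniform distribution, define
$$W_l(i)=\big(T(i),\ q_{l,T_l(i)}(x_l^{(i)})\big).$$
The case $S=\emptyset$ is trivial, so fix $S\neq\emptyset$. Call the level sets of $W_S$ *cells*, and let $c(i)$ be the size of the cell containing $i$. Then
$$H(W_S)-\widehat H(S)=\frac1N\sum_i\log\frac{m_S(i)}{c(i)}.\tag{3}$$

*Lower bound for (3).* Consider a cell of size $c$. In each coordinate $l\in S$, its members have the same nearest marker $\pi_l$ and lie on the same side of it. Put $\delta_i=\max_{l\in S}|x_l^{(i)}-\pi_l|$, so that $\delta_i\le\rho_i$ by Lemma 6. For members with $\delta_j\le\delta_i$,
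$$|x_l^{(j)}-x_l^{(i)}|\le\delta_i\le\rho_i\qquad(l\in S).$$
Order the cell by increasing $\delta_i$. Its $a$th member has $m_S\ge a$. The sum of $\log m_S$ over the cell is therefore at least $\log c!\ge c\log c-c$. Hence (3) is at least $-1$.

*Upper bound for (3).* A cell is specified by a label $t$ and a vector $w\in\mathbb Z^S$. Let $\nu(t,w)$ count all indices $j$, whatever their label, with $|q_{l,t_l}(x_l^{(j)})-w_l|\le5$ for every $l\in S$. By Lemma 6, each member $i$ of the cell $(t,w)$ has $m_S(i)\le\nu(t,w)$. For fixed $t$, each $j$ is counted for $11^{|S|}$ vectors $w$. Thus
$$\sum_i\frac{m_S(i)}{c(i)}\le\sum_{t,w}\nu(t,w)\le(11\Lambda)^dN.$$
By Jensen's inequality, (3) is at most $\Delta$.

Finally, $D_{\mathcal G}$ has $d$ positive terms and at most $d$ negative terms on nonempty sets. Hence $|D_{\mathcal G}(\widehat H)-\mathbb{GDM}(W,\mathcal G)|\le d(\Delta+1)$, and (1) completes the proof. ∎

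### A.2 Proof of Theorem 2

Since $\widehat H(V)\le\log n$, the vector $W$ of Theorem 1 has $H(W)\le\log n+\Delta$. Its entropy vector divided by $\log n+\Delta$ lies in $K_d$ and is within $O(\Delta/\log n)$ of $\widehat H/\log n$. Also $\mathbb{GDM}(W,\mathcal G)\le\gamma(\mathcal G)(\log n+\Delta)$, which gives the stated upper bound.

For the other direction, by compactness it suffices to approximate each fixed $h\in K_d$. Let $0<\varepsilon<1/2$. Choose a finite-valued $W$ with rational probabilities whose entropy vector is within $\varepsilon$ of $(1-2\varepsilon)h$ in every coordinate. Then $H(W)\le1-\varepsilon$.

Fix a common denominator of the probabilities, and let $b$ be its largest multiple not exceeding $\log n$. Let $\mathcal T_S$ be the set of length-$b$ sequences whose empirical distribution is the law of $W_S$. The standard bounds on type classes give
$$\log|\mathcal T_S|=bH(W_S)+O(\log b),\qquad|\mathcal T_V|\le e^{bH(W)}\le n^{1-\varepsilon}.$$
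Permutations of the $b$ positions act transitively on $\mathcal T_S$, so the projection $\mathcal T_V\to\mathcal T_S$ has equal fibers.

Encode each of the $d$ coordinate sequences injectively as a real number, which places $\mathcal T_V$ in $\mathbb R^d$. Form $N$ samples by repeating each point $\lfloor N/|\mathcal T_V|\rfloor$ or $\lceil N/|\mathcal T_V|\rceil$ times.

For large $n$, every point is repeated at least $2k$ times, so all radii vanish. Each $m_S(i)$ is then within a factor of two of $N/|\mathcal T_S|$. Hence $\widehat H(S)/\log n\to H(W_S)$, which is within $3\varepsilon$ of $h(S)$. This proves the convergence. The largest value follows from (1) and the linearity of $D_{\mathcal G}$. ∎

## B Smallest Value

### B.1 Overlap of the cubes

Let $B_i$ be the closed cube with center $x^{(i)}$ and radius $\rho_i$.

**Lemma 7.** Every $p\in\mathbb R^d$ satisfies $\sum_{i:\,p\in B_i}1/m_V(i)\le3^d$, and lies in at most $3^dk$ of the cubes with positive radius.

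*Proof.* Group the indices with $p\in B_i$ by the sign pattern of $x^{(i)}-p$ in $\{-,0,+\}^d$. In a group with nonzero pattern, choose $i$ farthest from $p$. Every other member $j$ satisfies
$$\|x^{(j)}-x^{(i)}\|_\infty<\|x^{(i)}-p\|_\infty\le\rho_i.$$
So the group has at most $k$ members and contributes at most one to the sum.

The zero pattern consists of $c$ copies of $p$, each with $m_V\ge c$. It also contributes at most one, and $c\le k$ if the radius is positive. ∎

In particular, $\sum_{i:\,\rho_i>0}m_V(i)\le3^dkN$. By Jensen's inequality, the two conventions in Section 3.2 differ by at most $1+\log(3^d+1)$.

### B.2 Proof of Theorem 3(a)

**Lemma 8.** For disjoint nonempty $A,B\subseteq V$,
$$\widehat H(A)+\widehat H(B)-\widehat H(A\cup B)\ge-1-d\log2.$$

*Proof.* Project all points and cubes onto the coordinates $A\cup B$. Put
$$R_i=\frac{m_A(i)m_B(i)}{Nm_{A\cup B}(i)}.$$
Fix $\lambda>0$ and scan the indices with $R_i\ge\lambda$ in order of nonincreasing radius. Select a cube if its center lies in no cube selected earlier. The selected cubes cover all scanned centers.

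A point $p$ lies in at most $2^d$ selected cubes. Indeed, if two such cubes had centers in the same closed orthant at $p$, the earlier would contain the center of the later. Applying this to the $N^2$ points $(x_A^{(a)},x_B^{(b)})$ gives
$$\#\{i:R_i\ge\lambda\}\le\sum_{i\text{ selected}}m_{A\cup B}(i)\le\frac1{\lambda N}\sum_{i\text{ selected}}m_A(i)m_B(i)\le\frac{2^dN}\lambda.$$
Therefore $\frac1N\sum_i\log R_i\le\int_0^\infty\min(1,2^de^{-t})\,dt=1+d\log2$. ∎

Suppose $\mathcal G$ has no unshielded non-collider, a property inherited by induced subgraphs. We show by induction that $D_{\mathcal G}(h)$ is a sum of at most $d-1$ terms $h(A)+h(B)-h(A\cup B)$ with $A,B$ disjoint. For one node, $D_{\mathcal G}=0$.

If $V$ splits into nonempty sets $A,B$ with no edges between them, then
$$D_{\mathcal G}(h)=D_{\mathcal G[A]}(h)+D_{\mathcal G[B]}(h)+h(A)+h(B)-h(V).$$

Now let $\mathcal G$ be connected. Having no unshielded chain, it is transitive, so every non-sink is a parent of a sink. That sink is unique, since two would give an unshielded fork. Adjacent nodes lead to the same sink, so there is one sink and all other nodes are its parents. Deleting it leaves $D_{\mathcal G}$ unchanged.

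This completes the induction. Lemma 8 and (1) give the bound. ∎

### B.3 Lower bounds in Theorem 3(b) and (c)

The lower bound in (b) follows from Theorem 1, since $\mathbb{GDM}(W,\mathcal G)\ge0$.

For (c), call the coordinates $x,y,z$, with $z$ the conditioning variable. Then
$$D_{\mathcal G}(\widehat H)=\frac1N\sum_i\eta_i,\qquad\eta_i=\log\frac{m_V(i)\,m_z(i)}{m_{xz}(i)\,m_{yz}(i)}.\tag{4}$$
Rank the samples by $z$, breaking ties arbitrarily. Suppose $a$ is counted by $m_{xz}(i)$ and $b$ by $m_{yz}(i)$. Then $B_i$ contains $p_{ab}=(x^{(a)},y^{(b)},z^{(a)})$, and
$$m_z(i)\ge s_{ab}:=\max\{k,\ |\mathrm{rank}(a)-\mathrm{rank}(b)|+1\}.$$
Exchanging the order of summation and using Lemma 7,
$$\sum_ie^{-\eta_i}\le\sum_{a,b}\frac1{s_{ab}}\sum_{i:\,p_{ab}\in B_i}\frac1{m_V(i)}\le54N\sum_{s=1}^N\frac1{\max(k,s)}\le54N(1+\log n).$$
Jensen's inequality and (1) finish the proof. ∎

### B.4 Upper bound in Theorem 3(b)

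Place $x,y,z$ at the nodes $a,b,c$ of an unshielded non-collider, and make all other coordinates constant. Then $D_{\mathcal G}(\widehat H)$ is again given by (4).

A *copy* is the family of all $L2^L$ clouds in (2), shifted in $z$ by a nonnegative integer. Different copies use different shifts. A copy is *admissible* if each half-cloud holds more than $k/2$ and at most $k$ samples.

**Lemma 9.** Suppose a data set contains an admissible copy whose $z$-values are at least $1/2$ from those of all other samples. Then the average of $\eta_i$ over that copy is at most $\log(8/L)+4$.

*Proof.* Consider two sums $\sum_ja_j16^{-j}$ with digits in $[0,1]$. If their first $J$ digits agree, they differ by at most $16^{-J}/15<r_J$. If they first disagree at a position $j\le J$, and by one, they differ by at least $\frac{14}{15}16^{-J}>2r_J$.

Let $i$ belong to cloud $(u,J)$. This cloud has at least $k+1$ samples and diameter at most $2r_J$, so $\rho_i\le2r_J$. In particular, none of the four counts in (4) includes a sample outside the copy.

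A sample in $B_i$ has the same $u$, by its $y$-coordinate, and then the same $J$, by its $x$-coordinate. So $B_i$ contains at least $k+1$ samples of its own cloud, and these must come from both halves. It follows that $\rho_i\ge r_J$, and that the $y$-interval of $B_i$ contains $\sum_ju_j2^j+[-r_J/2,r_J/2]$.

The counts now satisfy the following bounds.

- $m_V(i)\le2k$.
- $m_z(i)\le2kL2^{L-J+1}$, because a counted cloud $(u',J')$ has $u'_j=u_j$ for all $j<J$.
- $m_{yz}(i)\ge k(L-J+1)$. This counts the samples in $B_i$ and all clouds $(u,J')$ with $J'>J$.
- $m_{xz}(i)\ge k(L-J+1)2^{L-J}$. This counts the clouds with $u'_j=u_j$ for $j<J$ and either $J'=J,\ u'_J=u_J$ or $J'>J,\ u'_J\ne u_J$.

Hence
$$\eta_i\le\log\frac8L+2\log\frac L{L-J+1}.$$
Each value of $J$ accounts for at most a fraction $2/L$ of the copy. Since $\sum_J\log\frac L{L-J+1}=\log(L^L/L!)\le L$, the lemma follows. ∎

Take $L=\lfloor\frac12\log_2n\rfloor$ and put $k$ samples in each half-cloud, so that a copy has $N_0=2kL2^L$ samples. Use $\lfloor N/N_0\rfloor-1$ copies, and place all remaining samples at one point with $z=-1$.

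The remaining samples number between $N_0$ and $2N_0$. They have radius zero and $\eta_i=0$, and they form a fraction $O(L2^{-L})$ of the data. Lemma 9 and (1) give $\widehat{\mathbb{GDM}}(\mathcal G)\le-\log\log n+O(1)$. ∎

### B.5 Proof of Theorem 4

For large real $\nu$, let $L=\lfloor\frac12\log_2\nu\rfloor$ and take $\lfloor2\nu/(3L2^L)\rfloor$ copies. Let $Q_\nu$ choose the copy, $u$, $J$ and $\xi$ independently and uniformly. It is atomless and $z$ determines $x$. With the placement of B.4, its graph divergence is zero.

Suppose $N$ samples are drawn from a mixture that gives $Q_\nu$ weight $\nu k/N$ and has no other mass on its copies. Each half-cloud count is binomial with mean $(3/4+o(1))k$ as $\nu\to\infty$, and there are at most $2N$ half-clouds. By the Chernoff bound, all copies are admissible with probability $1-O(Ne^{-ck})$ for an absolute $c>0$. This tends to one, so (a) follows from Lemma 9 with $\mathbb P_N=Q_n$.

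For (b), we choose $N_1<N_2<\cdots$ recursively. Put $t_1=1$, $t_{j+1}=N_j^{-2}$ and $w_j=t_j-t_{j+1}$. Let
$$\mathbb P=\sum_jw_jQ_{\nu_j},\qquad\nu_j=w_jN_j/k_{N_j},$$
where the components use disjoint sets of shifts. Again $\mathbb P$ is atomless and $z$ determines $x$.

Given the earlier choices, take $N_j$ so large that $w_j>0$ and, with probability at least $1-1/j$, a sample of size $N_j$ has three properties.

1. It contains no point from a later component. This fails with probability at most $1/N_j$.
2. Component $j$ supplies at least a fraction $t_j/2$ of the points, and all its copies are admissible.
3. Every point from an earlier component has radius below $1/2$ and below the smallest gap between the finitely many $z$-values of those components.

Property 3 can be achieved because the earlier components are supported on finitely many segments. Cut these into sufficiently short pieces of positive mass. Since $k/N\to0$, each piece holds more than $k$ samples with probability tending to one.

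The points in property 3 have $m_{xz}=m_z$ and $m_{yz}=m_V$, so $\eta_i=0$. By Lemma 9, the estimate is at most $-\frac{t_j}2(\log\log\nu_j-O(1))$. This is below $-j$ once $N_j$ is large enough. ∎

## C Proof of Theorem 5

We use two known results.

**(Y)** [18, Theorem 1] No algorithm decides whether a given integer-valued set function is almost entropic.

**(M)** ([19, Theorem 2]; see [20, §2.4]) Let $h$ be almost entropic on $U$, let $A\subseteq U$, and let $0\le t\le h(A)$. Then $h$ has an almost entropic extension to a new element $z$ with
$$h(S\cup z)=\min\{h(S)+t,\ h(S\cup A)\}\qquad(S\subseteq U).$$
We call this *adding $z$ on $A$ with value $t$*. When $t=h(A)$, the new element duplicates $A$. We say that $A$ *determines* $B$ if $h(B|A)=0$.

A *system* consists of a finite set $U$ of variables, a family of *blocks* (subsets of size one to three) covering $U$, and a family of *tests* $(w;u,v)$. A *solution* is an almost entropic $h$ on $U$ such that $h(U)=1$ and
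$$\sum_{v\in B}h(v)=h(B)=1\ \text{ for each block }B,\qquad h(w|u,v)=h(w)\ \text{ for each test}.$$

**Step 1: Solvability is undecidable.** In (Y), we may assume the input $f$ is a polymatroid on a set $E$ with $r=f(E)\ge1$, since all other inputs are easily decided.

Use variables $O$, $A_j$ and $C_j$ for $0\le j\le r$, $F_S$ for $S\subseteq E$, and $Z_{S,e}$ for $e\notin S$. The blocks are
$$\{C_0\},\quad\{A_r\},\quad\{A_j,C_j\},\quad\{A_j,O,C_{j+1}\}\ (j<r),$$
$$\{F_S,C_{f(S)}\},\quad\{F_S,Z_{S,e},C_{f(S\cup e)}\}.$$
The tests are $(C_{f(T)};F_T,F_S)$ for $S\subsetneq T$, and $(C_{f(e)};F_e,Z_{S,e})$.

Suppose $f$ is almost entropic. Starting from $f/r$, use (M) to add, in order:

- $F_S$ on $S$ with value $f(S)/r$;
- $Z_{S,e}$ on $\{e\}$ with value $f(e|S)/r$;
- $O$, the $A_j$ and the $C_j$ on $E$, with values $1/r$, $j/r$ and $1-j/r$.

An element $z$ added on $E$ with value $t$ satisfies $h(S\cup z)=\min\{h(S)+t,1\}$ for every set $S$ of earlier elements. Also $h(F_S,Z_{S,e})=f(S\cup e)/r$. These identities verify all blocks and tests.

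Conversely, let $h$ be a solution. The first four kinds of block give $h(C_0)=1$, $h(C_r)=0$ and $h(C_j)-h(C_{j+1})=h(O)$. Hence $h(C_j)=1-j/r$ and $h(F_S)=f(S)/r$.

In each test $(w;u,v)$, the pair $\{u,w\}$ is a block. Thus $h(u,v)\le1-h(w)=h(u)$, so $u$ determines $v$. In particular, $F_{S\cup e}$ determines $F_S$ and $F_e$, and $F_e$ determines $Z_{S,e}$.

The last kind of block gives $h(F_S,Z_{S,e})=h(F_{S\cup e})$. It follows that $F_{S\cup e}$ and $(F_S,F_e)$ determine each other. Induction from $h(F_\emptyset)=0$ yields $h(\{F_e:e\in S\})=f(S)/r$. So $f$ is almost entropic.

**Step 2: Balancing.** Let the system have $q$ blocks. Replace each variable by as many clones as there are blocks containing it. Impose every block and test for all choices of clones. Solvability is unchanged, by duplication in one direction and restriction in the other.

Any choice of bijections between the clones of each variable and its original blocks partitions the clones into $q$ new blocks. Therefore:

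$(\ast)$ Every new block belongs to a partition of the new variable set into $q$ blocks.

**Step 3: The graph.** List each block of the balanced system twice and each test once. For every listed item, create a fresh node for each of its variables, called an *occurrence* of that variable. Join the nodes of a block into a complete DAG, and join those of a test as $u\to w\leftarrow v$.

Order the occurrences of each variable $v$ as $v_1,\dots,v_{n_v}$, with $n_v\ge2$, so that the first and last come from blocks. For each consecutive pair, add a sink with parents $v_i,v_{i+1}$, called a *link*. Let $s$ be the total number of links. The resulting DAG $\mathcal G$ has at most two parents per node.

We claim that $\gamma(\mathcal G)=s+q-1$ exactly when the system is solvable. By homogeneity and nonnegativity of $D_{\mathcal G}$, it suffices to maximize over almost entropic $h$ with $h(V)=1$. Write $g(l)=h(l|\mathrm{pa}(l))$ and
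$$R_v=\sum_ig(v_i)+\sum_{\text{links }l\text{ of }v}(g(l)-1),\qquad\text{so that}\qquad D_{\mathcal G}(h)=s-1+\sum_vR_v.$$
A link with parents $v_i,v_{i+1}$ has $g(l)-1\le-h(v_i,v_{i+1})$. Fix an occurrence $v_j$. For $i\ne j$, let $i'$ be the index next to $i$ in the direction of $j$. Then
$$R_v\le g(v_j)-\sum_{i\ne j}\Big(h(v_{i'}|v_i)+\big[h(v_i)-g(v_i)\big]\Big),\tag{5}$$
and both parts of each summand are nonnegative.

Apply (5) to the occurrences in one listed block $B$. By the chain rule, their values of $g$ add up to their joint value of $h$, which is at most one. Hence $\sum_{v\in B}R_v\le1$, and $(\ast)$ gives $D_{\mathcal G}(h)\le s+q-1$.

Suppose equality holds. By $(\ast)$, we have $\sum_{v\in B}R_v=1$ for every block. So every listed block has joint value one, and all summands in (5) vanish whenever $v_j$ comes from a block. Take $j=1$ and $j=n_v$. It follows that all occurrences of $v$ determine one another and satisfy $g(v_i)=h(v_i)$. Restricting $h$ to one occurrence of each variable gives a solution.

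Conversely, take a solution and duplicate each variable at its occurrences. Using (M), add each link of $v$ on the whole variable set with value $1-h(v)$. Then $g(v_i)=h(v)$, and each link of $v$ has $g=1-h(v)$. Thus $R_v=h(v)$, and $(\ast)$ gives $\sum_vR_v=q$.

This proves the claim. The graph and the integer $s+q-1$ are computable from $f$, so the theorem follows from (Y). ∎
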